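\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fX}{\mathbb{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\frho}{f_\rho}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fc}{\mathsf{c}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Kernel Leave-One-Out Filtering:\\ Sharp Constants and the Price of an Unknown Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression in a Reproducing Kernel Hilbert Space (RKHS) under a source condition of order $\beta$ and an eigenvalue condition of order $b$. Jun, Cutkosky and Orabona obtained the optimal rate $n^{-\theta}$, where $\theta=2\beta/(2\beta+b)$, with a leading constant that diverges as $b\to0$. We give a deterministic predictor whose constant is $1$ at every sample size. When $2\beta+b>1$ we find the exact asymptotic minimax risk, including its dependence on a vanishing Bayes risk. For a fixed noise level the constant is $\theta^\theta(1-\theta)^{1-\theta}$. This formula does not extend to all exponents: as $2\beta+b\to0$ the minimax constant tends to $1$, because the marginal distribution is unknown. Finally, without any source condition, we prove an oracle inequality with the optimal coefficient in front of the effective dimension, which removes the factor $2$ from the bound of Forster and Warmuth.
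\end{abstract}

\section{Introduction}

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from an unknown distribution $\rho$ on $\fX\times[-Y,Y]$. In least squares regression we use $S$ to build a predictor $\hat f$, and we judge it by its excess risk
\[
\Ex(\hat f):=\Risk(\hat f)-\Risk(\frho),\qquad \Risk(f):=\int (f(x)-y)^2\,d\rho,
\]
where $\frho(x)=\E[y\mid x]$. For kernel methods, the difficulty of the problem is usually described by two exponents: $\beta$ measures the regularity of $\frho$, and $b$ measures the size of the RKHS.

Classical analyses of Kernel Ridge Regression (KRR) give the rate $n^{-2\beta/(2\beta+b)}$ when $2\beta+b>1$ \citep{CV07,LRRC20}. \citet{JCO19} reached this rate for all $\beta\le1/2$ and all $b>0$ with a truncated and randomized version of KRR, called KTR$^3$. They also proved a second bound, which is better when the Bayes risk $\Risk(\frho)$ is small.

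The exponent of $n$ cannot be improved, but this leaves the size of the minimax risk undetermined. The guarantee for KTR$^3$ exceeds it by a factor that is unbounded over the admissible exponents. Rates also do not tell us whether the ``hard'' regime $2\beta+b<1$ differs statistically from the other one, or only resists the usual proofs.

We answer these questions by sharpening both bounds of \citet{JCO19}. Our first bound has leading constant $1$ for every $n$, $\beta$ and $b$, and no smaller constant is valid for all problems with a given rate exponent. Our second bound equals the minimax risk up to a factor $1+o(1)$ when $2\beta+b>1$, as long as the allowed Bayes risk is of larger order than $n^{-2\beta}$. The two regimes turn out to be different. In the easy one, knowing the marginal distribution of $x$ does not change the asymptotic minimax risk. In the hard one, it can reduce that risk by a factor arbitrarily close to $2$. We also prove a sharp oracle inequality that needs no assumption on $\frho$.

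The upper bounds come from leave-one-out arguments and use no concentration of the empirical covariance operator. The oracle inequality rests on a positivity property of the off-diagonal entries of the hat matrix, which may be useful elsewhere.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the algorithms and the results, Section~\ref{sec:rel} relates them to earlier work, and Section~\ref{sec:conc} lists what remains open.

\section{Setting and Notation: Source Condition, Eigenvalue Decay, and Minimax Risk}
\label{sec:setting}

Let $\fX$ be a compact subset of a Euclidean space and $K$ a Mercer kernel on it. Its RKHS is $\HK$, with norm $\|\cdot\|$, and $K_x:=K(x,\cdot)$. We write $\rho_\fX$ for the marginal of $\rho$, which need not have full support, and $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_\fX}$. Thus $\Ex(f)=\|f-\frho\|_\rho^2$. The integral operator $(L_Kf)(x)=\int K(x,x')f(x')\,d\rho_\fX(x')$ has eigenvalues $\lambda_j\ge0$ and orthonormal eigenfunctions $\Phi_j$. The effective dimension is $\mathcal N(\lambda):=\sum_j\lambda_j/(\lambda_j+\lambda)$. The Euclidean norm is $|\cdot|$.

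We work with the three assumptions of \citet{JCO19}, giving names to the constants.

\begin{assumption}[Boundedness]\label{as:1}
$K(x,x)\le1$ for all $x$, and $|y|\le Y$.
\end{assumption}

\begin{assumption}[Source Condition]\label{as:2}
$\frho=L_K^\beta g$ for some $\beta\in(0,\frac12]$ and some $g$ with $\|g\|_\rho\le B$.
\end{assumption}

\begin{assumption}[Eigenvalue Decay]\label{as:3}
$\Tr[L_K^b]\le T$ for some $b\in(0,1]$.
\end{assumption}

The case $b=0$, in which $L_K$ has finite rank, is covered by Theorem~\ref{thm:oracle}. Fix $\beta,b$ and $B,T,Y>0$. For $\sigma\in[0,Y]$, the minimax risk is
\[
\Mm_n(\sigma):=\sup_{(\fX,K)}\ \inf_{\hat f}\ \sup_\rho\ \E[\Ex(\hat f)],
\]
where $K$ and $\rho$ are subject to Assumptions~\ref{as:1}--\ref{as:3} and to $\Risk(\frho)\le\sigma^2$. The learner knows the kernel and all the parameters, but not $\rho_\fX$. We will compare $\Mm_n$ with the power law
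\[
\Psi_n:=B^{2(1-\theta)}\left(\frac{Y^2T}{n}\right)^{\theta},\qquad \theta:=\frac{2\beta}{2\beta+b},
\]
and, for $\sigma>0$, with
\[
\Pi_n(\sigma):=\max_{\mu>0}\left(\frac{1}{B^2\mu^{2\beta}}+n\max\left\{\frac{\mu^b}{Y^2T},\frac{\mu}{\sigma^2}\right\}\right)^{-1}.
\]
Let $\omega(\theta):=\theta^\theta(1-\theta)^{1-\theta}\in[\frac12,1)$. If $b<1$ and $\sigma>0$ is fixed, then $\Pi_n(\sigma)=\omega(\theta)\Psi_n$ for all large $n$; see Appendix~\ref{app:cor}.

\section{Kernel Leave-One-Out Filtering}
\label{sec:main}

Both of our algorithms add the test point to the Gram matrix, apply a function to this matrix, and use the last row to weight the training labels. Algorithm~\ref{alg:1} uses the filter of \citet{Pinsker80},
\[
\varphi(u):=\max\{1-u^{-\beta},0\},\qquad \varphi(0):=0 .
\]
It has two outputs. The first fills in the missing test label with zero. The second fills it in with the prediction itself.

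\begin{algorithm}[h]
\caption{Leave-One-Out Filtering}\label{alg:1}
\begin{algorithmic}
\State \textbf{Input:} sample $S$, exponent $\beta$, parameter $\lambda>0$, test point $x$
\State Set $N=n+1$ and $x_N=x$, and let $G$ be the Gram matrix of $x_1,\dots,x_N$
\State Compute $F=\varphi(G/(\lambda N))$
\State Return $\hat f^{\,0}_\lambda(x)=\sum_{j=1}^nF_{Nj}y_j$ and $\hat f^{\,1}_\lambda(x)=\hat f^{\,0}_\lambda(x)/(1-F_{NN})$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} uses the ridge filter and corrects each weight according to two leverage scores. For $h,h'\in[0,1]$ define
\begin{gather*}
\fa(h):=1+h-\tfrac{h^2}{2},\qquad
\fs(h):=h\sqrt{1+\tfrac14h(1-h)(7-5h)},\qquad
\fc(h):=\sqrt{\fa(h)^2+\fs(h)^2},\\
\psi(h):=(1-h)\fc(h)+h\fs(h),\qquad
W(h,h'):=\frac{\fa(h)\fa(h')\,(\fc(h')-\fs(h'))}{\psi(h)\,(\fc(h)\fc(h')-\fs(h)\fs(h'))} .
\end{gather*}

\begin{algorithm}[h]
\caption{Leverage-Corrected Ridge Regression}\label{alg:2}
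\begin{algorithmic}
\State \textbf{Input:} sample $S$, parameters $\lambda>0$ and $t\in(0,n)$, test point $x$
\State Draw $k\sim\mathrm{Poisson}(t)$; if $k>n$, return $0$
\State Set $N=k+1$, and let $G$ be the Gram matrix of $x_1,\dots,x_k,x$
\State Compute $H=G(G+\lambda tI)^{-1}$
\State Return $\tilde f_\lambda(x)=\sum_{j=1}^kW(H_{NN},H_{jj})H_{Nj}y_j$
\end{algorithmic}
\end{algorithm}

For $\lambda=0$, we define $\tilde f_0$ by the same formula, with $k=n$ and with $H$ the orthogonal projection onto the range of $G$.

Theorem~\ref{thm:main} concerns the first algorithm and Theorem~\ref{thm:oracle} the second. For $a\in(0,1]$, let
\[
C_a:=\left(\frac{a}{2\beta+a}\right)^{a/\beta}\left(\frac{2\beta}{2\beta+a}\right)^2<1 .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, for all $n\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:a}
\E[\Ex(\hat f^{\,0}_\lambda)]\le\left(\lambda^\beta B+\sqrt{\frac{C_bY^2T}{\lambda^b(n+1)}}\right)^2 .
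\end{equation}
If also $\Risk(\frho)\le\sigma^2$, then for every $\nu\in[0,1]$,
\begin{equation}\label{eq:b}
\E[\Ex(\hat f^{\,1}_\lambda)]\le\left(1+\frac{1}{4\lambda(n+1)}\right)^2\left[\lambda^{2\beta}B^2+\frac{C_{\nu b+1-\nu}}{n+1}\left(\frac{Y^2T}{\lambda^b}\right)^{\nu}\left(\frac{\sigma^2}{\lambda}\right)^{1-\nu}\right].
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:oracle}
Suppose only that Assumption~\ref{as:1} holds. Let $n\ge9$ and $t=n-2\sqrt{n\ln n}$. For every $\lambda>0$,
\[
\E[\Risk(\tilde f_\lambda)]\le\min_{f\in\HK}\left\{\Risk(f)+\lambda\|f\|^2\right\}+\frac{Y^2\mathcal N(\lambda)}{t}+\frac{Y^2}{n^2} .
\]
If $L_K$ has rank $d$, then $\E[\Risk(\tilde f_0)]\le\inf_{f\in\HK}\Risk(f)+Y^2d/(n+1)$ for all $n\ge1$. For no algorithm do these bounds hold with the terms in $\mathcal N(\lambda)$ or $d$ multiplied by a constant smaller than $1$.
\end{theorem}

\paragraph{Remark.} Neither algorithm truncates its output or takes $Y$ as an input. Algorithm~\ref{alg:2} can be made deterministic by averaging over $k$, which does not increase the risk.

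Tuning $\lambda$ in Theorem~\ref{thm:main} gives the following guarantees.

\begin{cor}\label{cor:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, there are choices of $\lambda$, depending only on $n$ and the parameters of the class, for which the following hold.
\begin{itemize}
\item[(i)] For every $n\ge1$,
\[
\E[\Ex(\hat f^{\,0}_\lambda)]\le\Psi_{n+1}=B^{\frac{2b}{2\beta+b}}\left(\frac{Y^2T}{n+1}\right)^{\frac{2\beta}{2\beta+b}} .
\]
\item[(ii)] If $2\beta+b>1$, $\Risk(\frho)\le\sigma_n^2\le Y^2$ and $n^{2\beta}\sigma_n^2\to\infty$, then $\E[\Ex(\hat f^{\,1}_\lambda)]\le(1+o(1))\Pi_n(\sigma_n)$, uniformly in $K$ and $\rho$.
\end{itemize}
\end{cor}

Each part has a corresponding lower bound.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is $s_0>0$, depending only on $\epsilon$, such that $\liminf_n\Mm_n(0)/\Psi_n\ge1-\epsilon$ whenever $2\beta+b<s_0$.
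\item[(ii)] For all $\beta$ and $b$, if $\sigma_n\le Y$ and $n^{2\beta}\sigma_n^2\to\infty$, then $\Mm_n(\sigma_n)\ge(1-o(1))\Pi_n(\sigma_n)$. This holds even if $\rho_\fX$ is revealed to the learner.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:oracle}, Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} are proved in the Appendix. We record their consequences before proving Theorem~\ref{thm:main}.
\begin{itemize}
\item If $2\beta+b>1$ and $n^{2\beta}\sigma_n^2\to\infty$, then
\[
\Mm_n(\sigma_n)=(1+o(1))\,\Pi_n(\sigma_n).
\]
This describes exactly the transition from the rate governed by $b$ to the low noise rate $(\sigma_n^2/n)^{2\beta/(2\beta+1)}$.
\item For all $\beta$, all $b<1$ and fixed $\sigma>0$, the limit points of $\Mm_n(\sigma)/\Psi_n$ lie in $[\omega(\theta),1]$. The lower end is attained when $2\beta+b>1$. The upper end is approached as $\beta,b\to0$ with any fixed $\theta$. So the constant $1$ in Corollary~\ref{cor:main}(i) cannot be replaced by a smaller function of $\theta$.
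\item A learner who knows $\rho_\fX$ achieves $\omega(\theta)\Psi_n$ in every regime (Appendix~\ref{app:cor}). Among problems with exponent $\theta$, $b<1$ and fixed $\sigma>0$, the worst-case asymptotic price of an unknown marginal is therefore exactly $1/\omega(\theta)$. It equals $2$ at $\theta=1/2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is that, in expectation, both the source condition and the eigenvalue condition pass from $L_K$ to the Gram matrix with no loss in the constant. After that, the analysis is a finite-dimensional bias--variance computation.

We use the standard ridge identity, obtained by completing the square. If $J$ is a bounded operator between Hilbert spaces and $\tau>0$, then
\begin{equation}\label{eq:ridge}
\|g-Jf\|^2+\tau\|f\|^2=\tau\langle g,(JJ^*+\tau)^{-1}g\rangle+\big\|(J^*J+\tau)^{-1/2}\big(J^*(g-Jf)-\tau f\big)\big\|^2 ,
\end{equation}
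and the last term vanishes at the minimizing $f$. The next two lemmas are elementary and are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:filter}
For $u\ge0$ and $a\in(0,1]$, we have $\varphi(u)^2\le C_au^a$ and $\varphi(u)\le u/(u+4)$. Also, $C_1\le1/16$.
\end{lemma}

\begin{lemma}\label{lem:trace}
Let $G$ be the Gram matrix of $N$ i.i.d.\ points, where $N$ is independent of the points and has mean $t$. If $g:[0,\infty)\to[0,\infty)$ is concave and $g(0)=0$, then $\E[\Tr g(G)]\le\sum_jg(t\lambda_j)$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $x_1,\dots,x_N$ be i.i.d., let $m=(\frho(x_i))_{i\le N}$, and let $F=\varphi(G/(\lambda N))$. Under Assumption~\ref{as:2}, $\frac1N\E|(I-F)m|^2\le\lambda^{2\beta}B^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:ridge} to the sampling operator and to the inclusion of $\HK$ in $\mathcal L^2_{\rho_\fX}$. For $\tau>0$ this gives
\begin{align*}
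\frac\tau N\E\left[m^\top(G/N+\tau)^{-1}m\right]
&=\E\left[\min_{f\in\HK}\frac1N\sum_i(f(x_i)-m_i)^2+\tau\|f\|^2\right]\\
&\le\min_{f\in\HK}\ \|f-\frho\|_\rho^2+\tau\|f\|^2
=\tau\langle\frho,(L_K+\tau)^{-1}\frho\rangle_\rho .
\end{align*}
For $\epsilon>0$, the function $(u+\epsilon)^{-2\beta}$ is a positive mixture of the functions $(u+\tau)^{-1}$. This is trivial if $\beta=1/2$, and otherwise
\[
(u+\epsilon)^{-2\beta}=\frac{\sin(2\pi\beta)}{\pi}\int_0^\infty\frac{\tau^{-2\beta}}{u+\epsilon+\tau}\,d\tau .
\]
Hence $\frac1N\E[m^\top(G/N+\epsilon)^{-2\beta}m]\le\langle\frho,(L_K+\epsilon)^{-2\beta}\frho\rangle_\rho\le B^2$. For all $u\ge0$ we have $(1-\varphi(u/\lambda))^2\le\lim_{\epsilon\downarrow0}\lambda^{2\beta}(u+\epsilon)^{-2\beta}$, so monotone convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $N=n+1$ i.i.d.\ examples. Let $U=G/(\lambda N)$, let $D$ be the diagonal part of $F=\varphi(U)$, and write the vector of labels as $y=m+\varepsilon$. Given the inputs, the $\varepsilon_j$ are independent and centered, with variances $\sigma_j^2\le Y^2$, and $\E[\sigma_j^2]=\Risk(\frho)$.

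Train on all examples except the $i$-th, and predict at $x_i$. The two outputs are the $i$-th coordinates of $p^0=(F-D)y$ and $p^1=(I-D)^{-1}p^0$. By exchangeability, $\E[\Ex(\hat f^{\,l}_\lambda)]=\frac1N\E|p^l-m|^2$ for $l=0,1$. Moreover,
\[
p^0-m=-(I-F)m+\big[(F-D)\varepsilon-Dm\big],\qquad
(I-D)(p^1-m)=-(I-F)m+(F-D)\varepsilon .
\]

Given the inputs, the expected squared norm of the bracket is
\[
\sum_j\sigma_j^2\big((F^2)_{jj}-F_{jj}^2\big)+\sum_jm_j^2F_{jj}^2\le Y^2\Tr[F^2].
\]
Lemmas~\ref{lem:filter} and~\ref{lem:trace} give $\E\Tr[F^2]\le C_b\E\Tr[U^b]\le C_bT\lambda^{-b}$. Now \eqref{eq:a} follows from Lemma~\ref{lem:bias} and Minkowski's inequality.

For \eqref{eq:b}, Lemma~\ref{lem:filter} and Jensen's inequality give $F_{ii}\le U_{ii}/(U_{ii}+4)$. Since $U_{ii}\le1/(\lambda N)$, we get $(1-F_{ii})^{-1}\le1+1/(4\lambda N)$. The noise is centered, so
\[
\E|p^1-m|^2\le\left(1+\frac1{4\lambda N}\right)^2\left(\E|(I-F)m|^2+\E\sum_j\sigma_j^2(F^2)_{jj}\right).
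\]
Let $a=\nu b+1-\nu$. H\"older's inequality for the spectral measure of $U$ at the $j$-th coordinate vector gives $(F^2)_{jj}\le C_a(U^a)_{jj}\le C_a((U^b)_{jj})^\nu U_{jj}^{1-\nu}$. A second application of H\"older's inequality yields
\[
\E\sum_j\sigma_j^2(F^2)_{jj}\le C_a\Big(\E\sum_j\sigma_j^2(U^b)_{jj}\Big)^\nu\Big(\E\sum_j\sigma_j^2U_{jj}\Big)^{1-\nu}\le C_a\left(\frac{Y^2T}{\lambda^b}\right)^\nu\left(\frac{\sigma^2}{\lambda}\right)^{1-\nu}.
\]
Divide by $N$ and apply Lemma~\ref{lem:bias}.
\end{proof}

\section{Detailed Comparison with Previous Results}
\label{sec:rel}

We begin with the result we improve. Theorem~1 of \citet{JCO19} bounds the expected excess risk of KTR$^3$ by
\begin{equation}\label{eq:jco}
\lambda^{2\beta}B^2+\min\left[\frac{4Y^2T}{\lambda^bn}\min\left(\ln^{1-b}\left(1+\frac1\lambda\right),\frac1b\right),\ \frac{\lambda^{2\beta-1}B^2}{n}+\frac{\sigma^2}{\lambda n}\right].
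\end{equation}
With the best $\lambda$, the first branch is asymptotically $(4/b)^\theta\omega(\theta)^{-1}\Psi_n$. For the pairs $(\beta,b)=(\frac7{16},\frac18)$ and $(\frac14,\frac16)$ used in their experiments, this is about $30\Psi_n$ and $19\Psi_n$. Corollary~\ref{cor:main} gives $\Psi_{n+1}$, and Theorem~\ref{thm:lower} gives lower bounds of about $0.69\Psi_n$ and $0.57\Psi_n$. The gain does not depend on tuning. Since $\mathcal N(\lambda)\le T\lambda^{-b}$, Theorem~\ref{thm:oracle} replaces the factor $4\min(\cdot,\cdot)$ by $1+o(1)$ at every $\lambda$, up to the additive term $Y^2/n^2$. In finite rank it also removes their logarithm.

The second branch of \eqref{eq:jco} is improved by \eqref{eq:b} with $\nu=0$. If $\lambda\ge1/(4N)$, where $N=n+1$, our bound is at most
\[
\lambda^{2\beta}B^2+\frac{3\lambda^{2\beta-1}B^2}{4N}+\frac{\sigma^2}{4\lambda N}.
\]
For smaller $\lambda$, running our algorithm at $1/(4N)$ gives $4(4N)^{-2\beta}B^2+\sigma^2$, which is again below that branch. On the other hand, KTR$^3$ obtains both branches with a single predictor, while we choose between two.

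A large literature extends the range of exponents in which KRR and other spectral methods have the optimal rate, under an embedding condition on the eigenfunctions \citep{SHS09,FS20,ZLL23}. Those bounds hold with high probability and do not have sharp constants. The closest bound in expectation that we know is that of \citet{MR22}, which, like the earlier work of \citet{Zhang03}, relies on exchangeability. For $\frho\in\HK$ and conditional variance at most $Y^2$, they bound the excess risk of KRR by
\[
\left(1+\frac1{\lambda n}\right)^2\min_{f\in\HK}\{\Ex(f)+\lambda\|f\|^2\}+\left(1+\frac1{\lambda n}\right)\frac{Y^2\mathcal N(\lambda)}n .
\]
The prefactors diverge when $\lambda n\to0$, which is the range needed in the hard regime. Even without them, a bound of this form cannot reach $\omega(\theta)\Psi_n$. Indeed, if $L_K$ has $d$ equal nonzero eigenvalues and $\|\frho\|_\rho^2=Y^2d/n=\Psi_n$, it equals $\Psi_n$ for every $\lambda$.

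Giving the test point the label zero, as $\hat f^{\,0}_\lambda$ does, is the idea of \citet{Vovk01} and \citet{AW01}. For the least squares hat matrix, a splitting of the leave-one-out error similar to ours appears in \citet[Appendix~A]{QX26}. \citet{FW02} added a leverage correction and proved the excess risk bound $2Y^2d/n$ for misspecified linear regression. \citet{MVZ21} extended it to bounded conditional second moments, and obtained the constant $8$ for truncated least squares. These proofs compare the leave-one-out loss with the minimum of the empirical risk. To reach the constant $1$, Theorem~\ref{thm:oracle} also accounts for the amount by which that minimum underestimates the population one.

The filter $\varphi$ and the form of $\Pi_n$ come from \citet{Pinsker80}, and the proof of Theorem~\ref{thm:lower}(ii) follows the van Trees approach to his theorem \citep{BL95}. Exact constants with random design are known for Sobolev classes under regular design densities \citep{Efromovich96}, and for inner product kernels on spheres of large dimension \citep{LDZL24}. We know of no earlier exact constant under Assumptions~\ref{as:1}--\ref{as:3} alone. The construction for Theorem~\ref{thm:lower}(i) borrows the idea of polynomial secret sharing \citep{Shamir79}.

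\section{Discussion and Open Problems}
\label{sec:conc}

We have found the asymptotic minimax risk when $2\beta+b>1$, and the best constant that is valid for all problems with a given rate exponent. Two cases remain open. For a fixed pair with $2\beta+b\le1$ and a fixed positive noise level, we only locate the constant in $[\omega(\theta),1]$. We also do not determine the exact constant when $\sigma_n^2=O(n^{-2\beta})$.

Our lower bounds choose the kernel as a function of $n$, so a particular kernel may admit a smaller constant. Our upper bounds are in expectation, and the tuning uses the parameters of the class. It would be interesting to keep the constants while adapting to these parameters.

Finally, a direct implementation of either algorithm evaluates a matrix function for each test point. We do not know whether a predictor as cheap as KRR can have the same guarantees.

\appendix

\section{Auxiliary Lemmas}
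\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Only $u\ge1$ matters. With $z=u^{-\beta}\in(0,1]$ we have $u^{-a}\varphi(u)^2=z^{a/\beta}(1-z)^2$. The maximum is at $z=a/(2\beta+a)$ and equals $C_a$. Since $\beta\le1/2$, we have $\varphi(u)\le1-u^{-1/2}$. This gives $u^{-1/2}\varphi(u)\le1/4$, so $C_1\le1/16$. Finally,
\[
\frac{u}{u+4}-(1-u^{-1/2})=\frac{(\sqrt u-2)^2}{(u+4)\sqrt u}\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The operator $\Sigma=\sum_iK_{x_i}\otimes K_{x_i}$ on $\HK$ has the same nonzero eigenvalues as $G$, and $\E[\Sigma]$ has the same nonzero eigenvalues as $tL_K$. Let $(e_j)$ be an orthonormal eigenbasis of $\E[\Sigma]$. Using Jensen's inequality twice,
\[
\E\langle e_j,g(\Sigma)e_j\rangle\le\E\,g(\langle e_j,\Sigma e_j\rangle)\le g(\langle e_j,\E[\Sigma]e_j\rangle).
\]
Sum over $j$.
\end{proof}

The next two lemmas explain the weights of Algorithm~\ref{alg:2}.

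\begin{lemma}\label{lem:root}
Let $0\preceq H\preceq I$ and $P=I-H$. Let $\fa_i>0$, $\fs_i\ge0$ and $\fc_i=\sqrt{\fa_i^2+\fs_i^2}$, and write $\fa,\fs,\fc$ for the corresponding diagonal matrices. Then the matrix
\[
R_{ij}=\frac{\fa_i\fa_j\,(P_{ij}\fc_j+H_{ij}\fs_j)}{\fc_i\fc_j-\fs_i\fs_j}
\]
satisfies $R^\top R\preceq\fa P\fa+\fs^2$.
\end{lemma}

\begin{proof}
Replacing $(\fs,\fc,R)$ by $(\fs\fa^{-1},\fc\fa^{-1},R\fa^{-1})$, we may assume $\fa=I$. Suppose that $Z^\top Z\preceq H+\fs^2$, and set
\[
X=\fc^{-1}(P+Z^\top\fs)=E\begin{bmatrix}P^{1/2}\\ \fs\end{bmatrix},\qquad E=\fc^{-1}\begin{bmatrix}P^{1/2}&Z^\top\end{bmatrix}.
\]
Then $EE^\top\preceq\fc^{-1}(P+H+\fs^2)\fc^{-1}=I$, so $X^\top X\preceq P+\fs^2$. The same implication holds with $P$ and $H$ exchanged. Start from $X_0=0$ and define
\[
Z_l=\fc^{-1}(H+X_l^\top\fs),\qquad X_{l+1}=\fc^{-1}(P+Z_l^\top\fs).
\]
By induction, $X_l^\top X_l\preceq P+\fs^2$ for all $l$. Entrywise,
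\[
\fc_i\fc_j(X_{l+1})_{ij}=P_{ij}\fc_j+H_{ij}\fs_j+\fs_i\fs_j(X_l)_{ij}.
\]
Since $\fs_i\fs_j<\fc_i\fc_j$, the matrices $X_l$ converge to $R$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $h\in[0,1]$ and $w=1-h$, we have $\psi(h)\ge1$ and
\begin{equation}\label{eq:budget}
hw(1-h/2)^2+h^2w^3+\tfrac14h^4w+\fs(h)^2=h .
\end{equation}
\end{lemma}

\begin{proof}
We have $\fs(h)^2=h^2+\frac74h^3-3h^4+\frac54h^5$, and \eqref{eq:budget} follows by expanding.

Let $z=hw(7-5h)/4\in[0,\frac7{16}]$. Then $\sqrt{1+z}\le6/5$, so
\[
\fs(h)-h=\frac{hz}{1+\sqrt{1+z}}\ge\frac{5hz}{11}.
\]
Next, $\fc(h)^2=(1+h)^2-h^3p/4$ with $p=11h-3-5h^2$, and $\fc(h)\ge\fa(h)\ge1+h/2$. Therefore $\fc(h)-(1+h)\ge-h^3\max\{p,0\}/(8+6h)$. Since $w(1+h)+h^2=1$,
\[
\psi(h)-1=w(\fc(h)-1-h)+h(\fs(h)-h)\ge\frac{wh^3}{4}\left[\frac{5(7-5h)}{11}-\frac{2\max\{p,0\}}{4+3h}\right].
\]
The bracket is positive, because $5(7-5h)(4+3h)-22p=206-237h+35h^2\ge4$ on $[0,1]$.
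\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

We first bound the leave-one-out loss on an arbitrary sample by the desired quantity minus a remainder. We then show that the remainder has nonnegative expectation.

Fix $f\in\HK$ and $\gamma>0$. For a sample $z_i=(x_i,y_i)$, $i\le N$, define
\begin{gather*}
A=\gamma I+\sum_iK_{x_i}\otimes K_{x_i},\qquad H=G(G+\gamma I)^{-1},\qquad h_i=H_{ii},\qquad w_i=1-h_i,\\
e_i=y_i-f(x_i),\qquad v_i=\fa(h_i)y_i-f(x_i).
\end{gather*}
Note that $H_{ij}=\langle K_{x_i},A^{-1}K_{x_j}\rangle$. The prediction at $x_i$ from the other examples is $p_i=\sum_{j\ne i}W(h_i,h_j)H_{ij}y_j$.

\paragraph{Step 1: a deterministic inequality.} We claim that
\begin{equation}\label{eq:det}
\sum_i(y_i-p_i)^2\le\sum_ie_i^2+\gamma\|f\|^2+\sum_ih_iy_i^2-\Xi,
\end{equation}
where
\begin{align*}
\Xi&:=\sum_{i\ne j}\Gamma_{ij}-2\gamma\sum_iv_i\langle f,A^{-1}K_{x_i}\rangle+\gamma^2\langle f,A^{-1}f\rangle,\\
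\Gamma_{ij}&:=v_iv_jH_{ij}+y_iy_j\left(w_iw_jH_{ij}^3+\tfrac14H_{ij}^5\right).
\end{align*}
Here $H_{ij}^l$ is the $l$-th power of the entry $H_{ij}$.

Apply Lemma~\ref{lem:root} with $\fa_i=\fa(h_i)$ and $\fs_i=\fs(h_i)$. Then $R_{ii}=\psi(h_i)\ge1$ and $(Ry)_i=\psi(h_i)(y_i-p_i)$. Hence
\[
\sum_i(y_i-p_i)^2\le(\fa y)^\top(I-H)(\fa y)+\sum_i\fs_i^2y_i^2 .
\]
By \eqref{eq:ridge} with the labels $\fa y$,
\begin{align*}
(\fa y)^\top(I-H)(\fa y)&=\sum_iv_i^2+\gamma\|f\|^2-\Big\|A^{-1/2}\Big(\sum_iv_iK_{x_i}-\gamma f\Big)\Big\|^2\\
&=\sum_iw_iv_i^2+\gamma\|f\|^2-\Xi+\sum_{i\ne j}y_iy_j\left(w_iw_jH_{ij}^3+\tfrac14H_{ij}^5\right).
\end{align*}
From $0\preceq H\preceq I$ we get $|H_{ij}|\le\sqrt{h_ih_j}$ and $\sum_{j\ne i}H_{ij}^2\le h_iw_i$. The latter implies $\sum_{i\ne j}u_iu_jH_{ij}^2\le\sum_iu_i^2h_iw_i$ for every vector $u$. Take $u_i=h_i^{1/2}w_i|y_i|$ and then $u_i=h_i^{3/2}|y_i|/2$. This bounds the last sum in the display by $\sum_i(h_i^2w_i^3+\frac14h_i^4w_i)y_i^2$.

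Finally, $v_i=e_i+h_i\kappa_iy_i$ with $\kappa_i=1-h_i/2$, so
\[
w_iv_i^2=e_i^2+h_iw_i\kappa_i^2y_i^2-h_i(e_i-w_i\kappa_iy_i)^2\le e_i^2+h_iw_i\kappa_i^2y_i^2 .
\]
By \eqref{eq:budget}, the coefficients of $y_i^2$ add up to $h_i$. This proves \eqref{eq:det}.

\paragraph{Step 2: $\Gamma$ is a positive semidefinite kernel.} Fix a sample $S_0$, with operator $A_0$. For $z=(x,y)$ set
\[
u=A_0^{-1/2}K_x,\quad q=\frac1{1+\|u\|^2},\quad \xi=\sqrt q\,u,\quad \alpha=\tfrac32y-f(x),\quad \eta=\tfrac12q^2y .
\]
Use primes for a second example $z'$, and let $r=\langle\xi,\xi'\rangle$. Since $\|u\|^2\le1/\gamma$, we have $|r|\le1/(1+\gamma)<1$.

Add $z$ and $z'$ to $S_0$. By the Woodbury identity, the $2\times2$ block of $I-H$ for these two examples is
\[
\begin{pmatrix}1+\|u\|^2&\langle u,u'\rangle\\ \langle u,u'\rangle&1+\|u'\|^2\end{pmatrix}^{-1}
=\frac1{1-r^2}\begin{pmatrix}q&-r\sqrt{qq'}\\-r\sqrt{qq'}&q'\end{pmatrix}.
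\]
So $w=q/(1-r^2)$, and the off-diagonal entry of $H$ is $r\sqrt{qq'}/(1-r^2)$. Because $\fa(h)=(3-w^2)/2$, we also have $v=\alpha-\eta/(1-r^2)^2$. Substituting, the value of $\Gamma$ for this pair is
\[
\Gamma_{S_0}(z,z')=\sqrt{qq'}\,r\left[\frac{\alpha\alpha'}{1-r^2}-\frac{\alpha\eta'+\eta\alpha'}{(1-r^2)^3}+\frac{\eta\eta'(1+4r^2+r^4)}{(1-r^2)^5}\right].
\]
Now use the series
\[
\frac1{(1-r^2)^3}=\sum_{l\ge0}\binom{l+2}{2}r^{2l},\qquad
\frac{1+4r^2+r^4}{(1-r^2)^5}=\sum_{l\ge0}\binom{l+2}{2}^2r^{2l}.
\]
With $g_l(z)=\sqrt q\,\big(\alpha-\binom{l+2}2\eta\big)$, they give $\Gamma_{S_0}(z,z')=\sum_{l\ge0}g_l(z)g_l(z')r^{2l+1}$. The convergence is uniform, so
\begin{equation}\label{eq:psd}
\iint\Gamma_{S_0}\,d\rho\,d\rho=\sum_{l\ge0}\Big\|\int g_l\,\xi^{\otimes(2l+1)}d\rho\Big\|^2\ge\|m_{S_0}\|^2,\qquad m_{S_0}:=\int g_0\,\xi\,d\rho .
\end{equation}

If only $z$ is added to $S_0$, then $w=q$, $v=\alpha-\eta$ and $A^{-1}K_x=qA_0^{-1}K_x$. Therefore
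\begin{equation}\label{eq:one}
\int v\,\langle f,A^{-1}K_x\rangle\,d\rho(z)=\langle A_0^{-1/2}f,m_{S_0}\rangle .
\end{equation}

\paragraph{Step 3: the case $\lambda>0$.} Let $\gamma=\lambda t$, and let $S_0$ be an i.i.d.\ sample of size $N\sim\mathrm{Poisson}(t)$. For bounded $\phi$ that is symmetric in its sample argument, the Mecke formula \citep[Chapter~4]{LP17} states that
\[
\E\sum_i\phi(z_i,S_0\setminus z_i)=t\,\E\int\phi(z,S_0)\,d\rho(z).
\]
The analogous formula for sums over ordered pairs $i\ne j$ has the factor $t^2$. Both follow from $l\Pr(N=l)=t\Pr(N=l-1)$. With \eqref{eq:psd} and \eqref{eq:one}, they give
\[
\E[\Xi]\ge\E\big\|t\,m_{S_0}-\gamma A_0^{-1/2}f\big\|^2\ge0 .
\]
Let $\bar f$ be the predictor trained on the whole Poisson sample. The same formula gives $\E\sum_i(y_i-p_i)^2=t\,\E[\Risk(\bar f)]$ and $\E\sum_ie_i^2=t\,\Risk(f)$. Lemma~\ref{lem:trace} gives $\E\Tr H\le\mathcal N(\lambda)$. So \eqref{eq:det} implies
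\[
\E[\Risk(\bar f)]\le\Risk(f)+\lambda\|f\|^2+\frac{Y^2\mathcal N(\lambda)}{t}.
\]
Algorithm~\ref{alg:2} can be coupled to agree with $\bar f$ unless $k>n$, and in that case its risk is at most $Y^2$. The Chernoff bound $\Pr(k>n)\le\exp(-(n-t)^2/(2n))=n^{-2}$ completes this case.

\paragraph{Step 4: the case $\lambda=0$.} Take $N=n+1$. Conditioning on all examples but two and using \eqref{eq:psd}, we get $\E[\Gamma_{ij}]\ge0$. The last term of $\Xi$ is nonnegative. Its middle term is at most $\sqrt\gamma\,\|f\|\,|v|$ in absolute value, because $\|A^{-1}\sum_iv_iK_{x_i}\|\le|v|/(2\sqrt\gamma)$. Since $|v|$ is bounded uniformly in $\gamma$, we obtain $\liminf_{\gamma\downarrow0}\E[\Xi]\ge0$.

Lemma~\ref{lem:trace} gives $\E\Tr H\le d$. As $\gamma\downarrow0$, the matrix $H$ tends to the projection onto the range of $G$, and $W$ is continuous on $[0,1]^2$. Take expectations in \eqref{eq:det}, pass to the limit by dominated convergence, and divide by $n+1$.

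The optimality of the constant is shown at the end of Appendix~\ref{app:lower}. \qed

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

For $\mu>0$ write
\[
Q=B^2\mu^{2\beta},\qquad V_1=\frac{Y^2T}{n\mu^b},\qquad V_2=\frac{\sigma^2}{n\mu},\qquad V=\min\{V_1,V_2\}.
\]
For $a\in(0,1]$ let $\theta_a=2\beta/(2\beta+a)$. The choice $\lambda=(1-\theta_a)^{1/\beta}\mu$ gives
\begin{equation}\label{eq:tune}
\lambda^{2\beta}B^2=(1-\theta_a)^2Q,\qquad C_a\lambda^{-a}=\theta_a^2\mu^{-a}.
\end{equation}

\paragraph{Part (i).} Choose $\mu$ so that $B^2\mu^{2\beta}=Y^2T\mu^{-b}/(n+1)$. The common value is $\Psi_{n+1}$. By \eqref{eq:tune} with $a=b$, the right side of \eqref{eq:a} equals $((1-\theta)+\theta)^2\Psi_{n+1}$.

\paragraph{Part (ii).} Let $\sigma=\sigma_n$, and let $\mu$ attain the maximum defining $\Pi_n(\sigma)$. It minimizes $1/Q+\max\{1/V_1,1/V_2\}$, which is a convex and coercive function of $\ln\mu$. The first-order condition provides $\nu\in[0,1]$ such that, with $a=\nu b+1-\nu\in[b,1]$,
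\[
V=V_1^\nu V_2^{1-\nu},\qquad \frac{2\beta}{Q}=\frac aV .
\]
Hence $\theta_a=Q/(Q+V)$. By \eqref{eq:tune}, the square bracket in \eqref{eq:b} is at most
\[
(1-\theta_a)^2Q+\theta_a^2V=\frac{QV}{Q+V}=\Pi_n(\sigma).
\]
It remains to control the prefactor. We have $Q\asymp V\asymp\Pi_n(\sigma)$, and so
\begin{equation}\label{eq:mu}
\mu\asymp\min\left\{n^{-1/(2\beta+b)},\ (\sigma^2/n)^{1/(2\beta+1)}\right\},
\end{equation}
with constants independent of $n$ and $\sigma$. If $2\beta+b>1$ and $n^{2\beta}\sigma^2\to\infty$, then $n\lambda\asymp n\mu\to\infty$, as required. \qed

\medskip
We also verify two claims made in the text. First, if $b<1$ and $\sigma>0$ is fixed, then $\mu\to0$, so $V_1<V_2$ and $\nu=1$ for large $n$. In that case $\Pi_n=(1-\theta)Q=\theta V_1$. Since $Q^{1-\theta}V_1^\theta=\Psi_n$, it follows that $\Pi_n=\omega(\theta)\Psi_n$.

Second, a learner who knows $\rho_\fX$ can use Pinsker's estimator $\sum_j\varphi(\lambda_j/\lambda)\hat c_j\Phi_j$, where $\hat c_j=\frac1n\sum_iy_i\Phi_j(x_i)$. Each $\hat c_j$ is unbiased and has variance at most $Y^2/n$. The expected excess risk is thus at most $\lambda^{2\beta}B^2+C_bY^2T/(n\lambda^b)$. By \eqref{eq:tune}, this equals $\omega(\theta)\Psi_n$ when $\mu$ is chosen so that $(1-\theta)Q=\theta V_1$.

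\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Both constructions use finite input spaces, on which every positive semidefinite kernel is a Mercer kernel.

\paragraph{Part (i).} We first build a noiseless linear problem in dimension $m+1$ for which fewer than $m$ examples are almost useless. We then take many independent copies of it.

Fix $\delta\in(0,1)$ and integers $m\ge\delta^{-3}$ and $q\ge m/\delta$, and let $\Delta=(q!)^m$. For $I\subset\{1,\dots,q\}$ with $|I|<m$ and $k\in\{1,\dots,q\}\setminus I$, the polynomial
\[
E_{I,k}(z)=\Delta\prod_{i\in I}\frac{z-i}{k-i}
\]
has integer coefficients and degree less than $m$. Let $\mathcal P$ be the set of polynomials of degree less than $m$ with integer coefficients in $[-\ell,\ell]$. Choose $\ell$ so large that, for each of the finitely many pairs $(I,k)$, at least a fraction $1-\delta$ of the $P\in\mathcal P$ satisfy $P+2E_{I,k}\in\mathcal P$.

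Given $P\in\mathcal P$, generate an example by drawing $k$ uniformly from $\{1,\dots,q\}$ and an independent fair sign $\zeta$, and setting
\[
\xi=(1,k,\dots,k^{m-1},\,P(k)+\Delta\zeta)\in\R^{m+1},\qquad y=Y\zeta .
\]
The label is a linear function of $\xi$. Let $\mathcal Z$ be the finite set of all inputs that arise for some $P$. Choose $\Lambda\ge1$ such that, for every $P$, the nonzero eigenvalues of $\E[\xi\xi^\top]$ lie in $[1/\Lambda,\Lambda]$. All these objects depend only on $\delta$.

Now let $P$ be uniform on $\mathcal P$. Condition on the values of $k$ and $\zeta$ in the training set, and on the value $k$ of the test example. Suppose that the training values of $k$ form a set $I$ with $|I|<m$, and that the test value is not in $I$. The two outcomes
\[
(P,\ \text{test sign }+1)\qquad\text{and}\qquad(P+2E_{I,k},\ \text{test sign }-1)
\]
produce the same training data and the same test input. They are equally likely when both polynomials lie in $\mathcal P$. Since $(u-Y)^2+(u+Y)^2\ge2Y^2$ for every prediction $u$, any learner has conditional expected loss at least $(1-\delta)Y^2$.

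Next, let $s=2\beta+b<1$. Define $\mu$ by $B^2\mu^{2\beta}=Y^2T\mu^{-b}/n=\Psi_n$, and put
\[
p=\frac{(1-\delta)m}{n},\qquad J=\left\lfloor\frac{\Lambda^{-s}T\mu^{-b}}{m+1}\right\rfloor .
\]
Take $\fX=\{0\}\cup(\{1,\dots,J\}\times\mathcal Z)$, with $K(0,\cdot)=0$ and
\[
K\big((j,\xi),(j',\xi')\big)=\frac\mu p\,\mathbf 1\{j=j'\}\,\xi^\top\xi' .
\]
Block $j$ has probability $p$ and generates examples with its own polynomial $P_j$. The remaining probability is put on the input $0$, with label $0$. As $n\to\infty$, we have $J\to\infty$, $Jp\to0$ and $\mu/p\asymp n^{1-1/s}\to0$. So for large $n$ the distribution is well defined and Assumption~\ref{as:1} holds. The Bayes risk is zero.

The operator $L_K$ has at most $J(m+1)$ nonzero eigenvalues, all in $[\mu/\Lambda,\mu\Lambda]$. The function $\frho$ is linear on each block, so it lies in the range of $L_K$, and $\|\frho\|_\rho^2=JpY^2\le\Lambda^{-s}\Psi_n$. Therefore
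\[
\Tr[L_K^b]\le J(m+1)(\mu\Lambda)^b\le T,\qquad
\|L_K^{-\beta}\frho\|_\rho^2\le(\Lambda/\mu)^{2\beta}\Lambda^{-s}\Psi_n\le B^2 .
\]
Thus every choice of $P_1,\dots,P_J$ is admissible.

Draw the $P_j$ independently and uniformly. The other blocks then carry no information about the block of the test point. By Chebyshev's inequality, a given block receives $m$ or more training examples with probability at most $1/(\delta^2m)\le\delta$. If it receives fewer, the test value of $k$ is new with probability at least $1-m/q\ge1-\delta$. Hence
\[
\Mm_n(0)\ge Jp\,(1-\delta)^3Y^2\ge(1-o(1))\,(1-\delta)^5\Lambda^{-s}\,\Psi_n .
\]
Choose $\delta$ with $(1-\delta)^5>1-\epsilon$, and then $s_0<1$ with $(1-\delta)^5\Lambda^{-s_0}\ge1-\epsilon$.

\paragraph{Part (ii).} We use the van Trees inequality in the following form \citep{GL95}. Let a real parameter have a smooth, compactly supported prior density with Fisher information $I_0$. Suppose that the data take finitely many values, with probabilities that are positive and smooth in the parameter, and that their Fisher information is at most $I_1$ on the support of the prior. Then every estimator has Bayes squared error at least $1/(I_0+I_1)$.

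Given an integer $d$ and $0<\mu\le p\le1/d$, let $\fX=\{0,\dots,d\}$ and $K(i,j)=(\mu/p)\mathbf 1\{i=j\ge1\}$. Each input $j\ge1$ has probability $p$ and a label in $\{-Y,Y\}$ with mean $Yr\zeta_j$. The input $0$ has the remaining probability and label $0$. The only nonzero eigenvalue of $L_K$ is $\mu$, with multiplicity $d$, and the marginal does not depend on $\zeta$.

Let the $\zeta_j$ be i.i.d., with a smooth density that is supported in $[-M,M]$ and has Fisher information $\mathcal I<\infty$. Assume $Mr<1$. The sample has Fisher information at most $np/(1-M^2r^2)$ about $r\zeta_j$. Apply the van Trees inequality to each coordinate, conditionally on the others. Averaged over $\zeta$, every learner has
\begin{equation}\label{eq:vt}
\E[\Ex(\hat f)]\ge\left(\frac{n}{(1-M^2r^2)\,Y^2d}+\frac{\mathcal I}{dpY^2r^2}\right)^{-1}.
\end{equation}

Fix $\epsilon>0$, and choose the density so that $\E[\zeta_j^2]<1$ and $\mathcal I\le1+\epsilon$. For example, take a Gaussian density with variance slightly below $1$, multiply it by the square of a wide smooth cutoff, and normalize. Let $\mu,Q,V$ be as in the proof of Corollary~\ref{cor:main}(ii), and set
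\[
d=\lfloor nV/Y^2\rfloor,\qquad p=\frac{\sigma_n^2}{dY^2},\qquad r^2=\frac{Q}{\sigma_n^2}.
\]
The relations $Q\asymp V\asymp\Pi_n(\sigma_n)$ and \eqref{eq:mu} hold for all $\beta$ and $b$. They give
\[
r^2\lesssim(n^{2\beta}\sigma_n^2)^{-\frac1{2\beta+1}}\to0,\qquad
nV\asymp\min\left\{n^{1-\theta},\ n^{1-2\beta}(n^{2\beta}\sigma_n^2)^{\frac{2\beta}{2\beta+1}}\right\}\to\infty .
\]
In particular $d\to\infty$. From $V\le V_1$ we get $d\mu^b\le T$, and from $V\le V_2$ we get $\mu\le p$. Also $dp\le1$ and $\Risk(\frho)\le dpY^2=\sigma_n^2$. Since $dpY^2r^2=Q$, the right side of \eqref{eq:vt} is at least $(1-o(1))\Pi_n(\sigma_n)/(1+\epsilon)$.

It remains to enforce the source condition. We have $\|L_K^{-\beta}\frho\|_\rho^2=B^2\sum_j\zeta_j^2/d$. By the law of large numbers, this exceeds $B^2$ with probability $o(1)$. We may assume that the learner predicts $0$ at the input $0$ and a value in $[-YMr,YMr]$ elsewhere, because projecting its predictions cannot increase the excess risk. Its excess risk is then at most $4M^2Q$. So the inadmissible values of $\zeta$ contribute $o(Q)=o(\Pi_n(\sigma_n))$ to the left side of \eqref{eq:vt}. Letting $\epsilon\to0$ completes the proof. \qed

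\paragraph{Optimality in Theorem~\ref{thm:oracle}.} Use \eqref{eq:vt} with $d$ fixed, $\mu=p=1/d$ and $r=n^{-1/4}$. Every learner then has expected excess risk at least $(1-o(1))Y^2d/n$ for some $\zeta$. Here $\frho\in\HK$, $\|\frho\|^2\le dY^2$ and $\mathcal N(\lambda)\le d$. Taking $\lambda=n^{-2}$ in the first bound, we see that neither bound of Theorem~\ref{thm:oracle} can hold with a smaller coefficient.

\end{document}
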